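# On Identifiability from Vanishing Cross-Derivatives in Nonlinear Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The finite-sample theory of contrastive nonlinear independent component analysis (nICA) due to Lyu and Fu measures success by the cross-derivatives of the map from the learned components to the sources. Vanishing cross-derivatives make this map additive, but they do not make it component-wise. This work determines what they certify when the learned components are also independent. We classify all such maps, in every dimension, for sources with positive, twice continuously differentiable densities. Gaussian sources can be rotated, log-gamma sources can be recombined along binary trees, and every other source is recovered. Separation is therefore guaranteed if and only if at most one source is Gaussian and at most one is log-gamma. No variability, rank or genericity condition is needed. We also prove stability for smooth sources and uniformly smooth maps. If at most one source belongs to the two families, the residual mixing is bounded by the fourth root of the squared cross-derivative error plus the total correlation, and this exponent is optimal.

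## 1. Introduction

Linear ICA rests on the Darmois–Skitovich theorem: an invertible linear map that preserves independence separates the sources, unless two of them are Gaussian (Darmois, 1953; Skitovich, 1953; Comon, 1994). Nothing similar holds for general nonlinear maps (Hyvärinen & Pajunen, 1999). Generalized contrastive learning (GCL) restores identifiability through an auxiliary variable that modulates the $D$ sources in $2D+1$ sufficiently different ways (Hyvärinen et al., 2019).

Lyu & Fu (2022) initiated the finite-sample analysis of GCL. With $v$ denoting the map from the learned components $y$ to the sources $s$, their main theorem bounds the mean square of
$$\gamma_{jk}=\frac{\partial^2v}{\partial y_j\partial y_k},\qquad j<k.$$
Their Fact 3.1 interprets $\gamma_{jk}=0$ as separation. However, every rotation has $\gamma_{jk}=0$, as does every additive map
$$v(y)=a^{(1)}(y_1)+\dots+a^{(D)}(y_D).\tag{1}$$
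In the linear case, one would rule out rotations by checking that the outputs are independent. This raises a question: *do vanishing cross-derivatives certify separation when the outputs are independent?*

The classical tools do not settle it. The matrix has been replaced by $D$ unknown curves, and the Jacobian determinant is no longer constant, so it can cancel the dependence created by mixing. The rank arguments of nICA are also unavailable, since they need $2D$ independent vectors and (1) lives in $\mathbb R^D$.

### 1.1 Contributions

First, we list all additive diffeomorphisms of $\mathbb R^D$ that preserve independence. Exactly one family of exceptional sources joins the Gaussian. This gives a necessary and sufficient condition for the cross-derivative metric to certify separation of independent outputs.

Second, we find the optimal exponent with which the metric controls the residual mixing. Both results use a single source distribution.

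### 1.2 Notation

A function is *additive* if it is a sum of functions of one variable each. A function $N(x,x')$ has *finite rank* if its sections $N(x,\cdot)$ span a finite-dimensional space. The coordinate vectors are $e_i$. The total correlation $\mathrm{TC}(y)$ is the Kullback–Leibler divergence of the law of $y$ from the product of its marginals. We write $\mathrm{sig}(x)=1/(1+e^{-x})$ and assume $D\ge2$.

## 2. Background

### 2.1 nICA and Model Identifiability

One observes $x=g(s)$ and learns $y=h(x)$, where $g$ and $h$ are diffeomorphisms. The residual map $v=g^{-1}\circ h^{-1}$ satisfies $s=v(y)$. The sources are *separated* if each $s_i$ is an invertible function of $y_{\pi(i)}$ for some permutation $\pi$.

In GCL, the sources are independent given an auxiliary variable $u$. All probabilities below may be read as conditional on one fixed value of $u$.

### 2.2 The Cross-Derivative Metric

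A $C^2$ map of $\mathbb R^D$ has all $\gamma_{jk}=0$ exactly when it has the form (1). We take (1) as the definition for $C^1$ maps.

Under the variability assumption, the GCL argument also controls the products $\partial_jv_i\,\partial_kv_i$, so the theorem of Hyvärinen et al. (2019) is unaffected by the observation above. Our concern is what follows from $\gamma_{jk}$ itself.

## 3. Identifiability Analysis

**Assumption 3.1.** The sources have density $e^{-\psi(s)}$, where $\psi(s)=\sum_i\psi_i(s_i)$ and $\psi_i\in C^2(\mathbb R)$. We write $f_i=\psi_i'$.

Call $s_i$ *log-gamma* if $G_i=\beta_ie^{\kappa_is_i}$ has a $\mathrm{Gamma}(\alpha_i,1)$ law for some $\alpha_i,\beta_i>0$ and $\kappa_i\neq0$. Gumbel variables are an example. Put $G_I=\sum_{i\in I}G_i$.

Take a forest of rooted full binary trees whose leaves are the log-gamma sources, with single leaves allowed as trees. Its *forest coordinates* are:

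- the *total* $\log G_T$, for each tree with leaf set $T$;
- the *ratio* $\log(G_I/G_J)$, for each internal node whose two children have leaf sets $I$ and $J$.

**Fact 3.2.** Forest coordinates are independent, and the log-gamma sources are their image under an additive diffeomorphism.

**Proof:** The sum of two independent unit-scale gamma variables is gamma and is independent of their ratio. Applying this from the leaves upward gives independence. Moreover, $\log G_i$ equals the total of its tree plus one term $\log\mathrm{sig}(\pm\text{ratio})$ for each ancestor of $i$. This formula is a smooth inverse of the coordinate map. ∎

There are no other nonlinear examples.

**Theorem 3.3 (Main Result).** Under Assumption 3.1, let $v$ be a $C^1$ diffeomorphism of $\mathbb R^D$ and let $y=v^{-1}(s)$. Then $v$ is additive and $y$ has independent components if and only if, up to a permutation and component-wise diffeomorphisms, $y$ consists of:

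1. the sources that are neither Gaussian nor log-gamma;
2. an orthogonal transform of the standardized Gaussian sources;
3. a system of forest coordinates for the log-gamma sources.

In particular, additivity and independence force separation if and only if at most one source is Gaussian and at most one is log-gamma.

Log-gamma laws are skewed, so for symmetric sources the condition is exactly that of linear ICA.

The theorem also applies to additive decoders. Suppose that $x=As$ with $A$ invertible, and that $x$ is fitted exactly by an additive diffeomorphism $\hat g$ with independent latent variables. Then $A^{-1}\hat g$ is additive. Hence every source outside the two families is recovered, even though the decoder class is nonparametric.

**Proof Sketch.** Fix $t=y_j$ and write $s=a(t)+z$, where $z$ ranges over a hypersurface. Independence says that the reciprocal density equals $\nu(z)\cdot a'(t)$ for a normal field $\nu$. This finite-rank identity forces analyticity (Appendix A).

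The main step shows that $\nu(z)\cdot a'(t)$ is a function of $z$ times a function of $t$. In the plane, any other solution is governed by a binary cubic and misses a half-plane (Appendix B). In higher dimensions, we construct a complex solution whose Jacobian vanishes, and an expansion at its zero set reduces the problem to the plane (Appendix C). The factorized equation is then solved explicitly (Appendix D). ∎

With finite samples, the two conditions hold only approximately. Define
$$\mathcal E(v)=\sum_{j<k}\mathbb E\|\gamma_{jk}(y)\|^2+\mathrm{TC}(y),\qquad \mathrm{mix}_R(v)=\min_\pi\max_{j\neq\pi(i)}\sup_{[-R,R]^D}\Big|\frac{\partial v_i}{\partial y_j}\Big|.$$
Let $m=2D+4$ and $B>1$. Let $\mathcal V_B$ be the set of $C^m$ diffeomorphisms for which $\|v(0)\|$ and the operator norms of $(Dv)^{-1},Dv,\dots,D^mv$ are everywhere at most $B$.

**Theorem 3.4 (Stability).** Under Assumption 3.1, let every $\psi_i$ be $C^\infty$, and fix $R>0$.

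(a) If at most one source is Gaussian and at most one is log-gamma, then $\mathcal E(v)\to0$ implies $\mathrm{mix}_R(v)\to0$ on $\mathcal V_B$.

(b) If at most one source belongs to the union of the two families, there is $C=C(\psi,B,R)$ such that
$$\mathrm{mix}_R(v)\le C\,\mathcal E(v)^{1/4}\qquad\text{for all }v\in\mathcal V_B.$$

(c) Suppose that $f_1,f_2$ have bounded derivatives of orders $1,\dots,m$, and that $f_1$ is nonconstant on $[-R,R]$. Then the exponent $1/4$ cannot be increased, even among maps with $\mathrm{TC}(y)=0$.

Logistic, Student and hyperbolic secant sources satisfy both (b) and (c). For them, a guarantee $\mathcal E=O(N^{-\beta})$ from $N$ samples certifies $\mathrm{mix}_R=O(N^{-\beta/4})$, and no better rate follows from that guarantee alone. The proof is in Appendix E.

## 4. Related Works

The closest identifiability result is that of Lachapelle et al. (2023) for additive decoders, which are the zeros of the Hessian penalty of Peebles et al. (2020). It does not need independence. However, its rank condition requires at least $2D$ observed coordinates and excludes linear generators. Theorem 3.3 treats a square case, where that condition cannot hold.

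Other single-distribution results concern conformal maps (Buchholz et al., 2022) and analytic maps with non-smooth source densities (Manring & Huang, 2026). Buchholz & Schölkopf (2024) prove robustness near local isometries. Jiang (2026) reports faster rates for GCL in a correlation metric, using diversity of the auxiliary variable.

Fact 3.2 is classical beta–gamma algebra, and Lukacs (1955) showed that independence of the sum and the ratio characterizes gamma laws. Log-gamma densities also appear among the exceptions in bivariate post-nonlinear causal models (Zhang & Hyvärinen, 2009). Sasada & Uozumi (2024) obtain independence-preserving planar maps from Yang–Baxter maps. Gyotoku (2026) uses web geometry to describe the laws preserved by a given planar map. Here both the map and the laws are unknown, and the dimension is arbitrary.

Our use of slope coordinates in Appendix B follows Lie's classical treatment of double translation surfaces.

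## 5. Closed-Form Validation

The following two examples can be checked by hand.

**The log-gamma exception occurs.** Let $\psi_i(s)=e^s-\alpha_is+\text{const}$ and
$$v(y)=\big(y_1+\log\mathrm{sig}(y_2),\ y_1+\log\mathrm{sig}(-y_2)\big).$$
Then $\gamma_{12}=0$ and $|\det Dv|=1$. The density of $y$ is proportional to
$$e^{(\alpha_1+\alpha_2)y_1-e^{y_1}}\;\mathrm{sig}(y_2)^{\alpha_1}\,\mathrm{sig}(-y_2)^{\alpha_2}.$$
The map does not involve $\alpha_1,\alpha_2$. If $u$ modulates only these shapes, the mixed outputs are independent given every value of $u$.

**Full support is needed.** Let $y_1,y_2$ be independent standard exponentials. The additive map $(y_1+y_2,\ \log y_1-\log y_2)$ produces independent gamma and logistic sources. Its image is a half-plane, as Appendix B predicts.

## 6. Conclusion

Together with independence, vanishing cross-derivatives identify every source outside two explicit families. Under the hypotheses of Theorem 3.4(b), they do so with the optimal stability exponent $1/4$.

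We have not bounded the total correlation of a trained GCL encoder, and the constant $C$ is not explicit. Two cases remain open: sources with restricted support, and the exponent when one Gaussian and one log-gamma source are both present.

## A. Reduction and Regularity

Sufficiency in Theorem 3.3 follows from Fact 3.2 and the rotation invariance of the standard Gaussian. Appendices A–D prove necessity.

### A.1 Sweeps

The density of $y$ is a product of continuous positive marginals. Applying their distribution functions, we may assume that $y$ is uniform on $(0,1)^D$, so that $|\det Dv|=e^{\psi(v)}$.

Fix $j$ and put $t=y_j$, $a=a^{(j)}$ and $z=\sum_{k\ne j}a^{(k)}(y_k)$, with $a(1/2)=0$. The point $z$ ranges over a closed, connected $C^1$ hypersurface $\Sigma$. Expanding the determinant along column $j$ gives a continuous normal field $\nu$ on $\Sigma$ such that
$$\Delta(t,z):=\nu(z)\cdot a'(t)=e^{\psi(a(t)+z)}.\tag{2}$$

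In any dimension $n$, call $(a,\Sigma,\nu)$ a *sweep* if (2) holds and $(t,z)\mapsto a(t)+z$ is a $C^1$ diffeomorphism from $(0,1)\times\Sigma$ onto $\mathbb R^n$. In a sweep, $(t,z)$ has density $1/\|\nu(z)\|$. Thus $t$ is uniform and independent of $z$. Also, $\nabla_st=\nu/\Delta$.

**Lemma A.1.** In a sweep, $a$ is $C^2$. It is analytic if $\psi_i$ is analytic for every $i$ with $a_i$ nonconstant.

**Proof:** Let $L=\{w:\nu\cdot w\equiv0\}$. The function $t(s)$ is invariant under translation by $L$. Hence $\Sigma+L=\Sigma$, and $\nu(z+w)\parallel\nu(z)$ for $w\in L$. By (2), $\psi(a+z+w)-\psi(a+z)$ does not depend on $t$. So $a'$ satisfies the linear equations
$$\nu(z)\cdot a'=e^{\psi(a+z)},\qquad[\nabla\psi(a+z+w)-\nabla\psi(a+z)]\cdot a'=0\qquad(z\in\Sigma,\ w\in L).\tag{3}$$

Suppose that $w\ne0$ is orthogonal to all their coefficient vectors at some $t_0$. Then $w\in L$, and $\psi$ is affine on each line $a(t_0)+z+\mathbb Rw$. By the independence of $t$ just noted, $\psi$ is affine on every line parallel to $w$. This contradicts the integrability of $e^{-\psi}$.

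Therefore $n$ of the equations (3) can be solved near $t_0$ as $a'=\Phi(a)$, with $\Phi$ of class $C^1$. Under the second hypothesis, $\Phi$ is analytic in the nonconstant coordinates. ∎

Let $T$ be the set of $i$ with $a_i$ nonconstant, and let $n=|T|$. Fixing $s_i$ for $i\notin T$ and rescaling $\nu$ gives a sweep of $\mathbb R^T$ with the same curve. We call it a *slice*.

If $n=1$, then $t$ is uniform and monotone on each slice, in a direction fixed by $a$. So $y_j$ is a monotone function of one source. From now on, $n\ge2$ and we work in a slice.

**No $\nu_i$ vanishes identically.** Otherwise $t$ would be a function of the other sources, hence independent of $s_i$. But given $t$, the law of $s_i$ is the law of $z_i$ shifted by $a_i(t)$. This would make $a_i$ constant. It follows that no $z_i$ is constant on $\Sigma$.

### A.2 Analyticity

By Lemma A.1, $\Sigma$ is $C^2$ and $\nu$ is $C^1$. Taking logarithmic differentials in (2) gives
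$$d\log\Delta=\sum_if_i(s_i)\,ds_i.\tag{4}$$
Since $e_i-\nu_ia'/\Delta$ is tangent to $\Sigma$, we obtain
$$\Delta^2f_i(a_i+z_i)=\nu_i\,(\nu\cdot a'')+a'\cdot D\nu[\Delta e_i-\nu_ia'].\tag{5}$$
Here $D\nu$ is extended by zero on the normal line. The right side is a polynomial in $a',a''$ with coefficients depending on $z$, so it has finite rank.

**Lemma A.2.** Suppose that $f(x+x')=N(x,x')/M(x,x')$ near the origin, where $N$ and $M>0$ are $C^1$ and of finite rank. Then $f$ is analytic near $0$.

**Proof:** For a small interval $J=[-r,r]$, let $E\subset C^1(J)$ be the span of the sections of $N$ and $M$. Take a ball in $E^2$ about $(N(0,\cdot),M(0,\cdot))$ on which the second entry is positive on $J$. For $\theta$ in this ball, let $R_\theta$ be the quotient of its two entries.

The conditions $R_\theta(x')=R_{\tilde\theta}(x')$ are polynomial in $(\theta,\tilde\theta)$. By Hilbert's basis theorem, the values at finitely many points $x'_l$ determine $R_\theta$. The evaluation map $\theta\mapsto(R_\theta(x_l'))_l$ is semialgebraic, so it has a semialgebraic right inverse $\theta(\cdot)$ on its image. That image is a finite union of analytic submanifolds, on each of which $\theta(\cdot)$ is analytic (Bochnak et al., 1998).

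Put $F(x)=(f(x+x'_l))_l$. For small $x$ we have $f(x+\cdot)=R_{\theta(F(x))}$, and hence
$$F_l'=R'_{\theta(F)}(x'_l).$$
The submanifolds are locally closed, so $F$ stays in one of them on an interval about some small $x_1$. There $F$ solves an analytic differential equation. Thus $f(x-x_1)=R_{\theta(F(x))}(-x_1)$ is analytic near $x=x_1$. ∎

The ranges of $a_i$ and $z_i$ are nondegenerate intervals with sum $\mathbb R$, so their interiors also have sum $\mathbb R$. By Sard's theorem, every real number is the sum of a regular value of $a_i$ and a regular value of $z_i$ along some $C^1$ path in $\Sigma$. Equation (5) and Lemma A.2 now show that $\psi_i$ is analytic on $\mathbb R$ for each $i\in T$.

This holds for every $j$ with $|T|\geq2$. By Lemma A.1, each curve in (1) is therefore analytic or traces a straight segment. Hence $\Sigma$ is analytic, and so is $\nu$ by (2).

## B. The Planar Case

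**Lemma B.1.** Let $a,b$ be analytic plane curves, defined on open intervals, such that $s=a(t)+b(\tau)$ is a diffeomorphism onto $\mathbb R^2$. Let $\psi_1,\psi_2$ be any analytic functions on $\mathbb R$. If $\psi_1(s_1)+\psi_2(s_2)-\log|\det(a',b')|$ is additive in $(t,\tau)$, then $a$ or $b$ is straight.

**Proof:** Suppose that neither is. Near a generic point, use the slopes $\xi=a_2'/a_1'$ and $\eta=b_2'/b_1'$ as coordinates. Put $P(\xi)=d\xi/da_1$, $\tilde P(\eta)=-d\eta/db_1$ and $\delta=\xi-\eta$. The vector fields
$$V_1=P\partial_\xi+\tilde P\partial_\eta,\qquad V_2=\frac P\xi\partial_\xi+\frac{\tilde P}\eta\partial_\eta$$
satisfy $V_1s_1=V_2s_2=0$ and $V_1s_2=\delta$. Applying $V_1$ to the additive function $\psi_1+\psi_2-\log|\delta|$ gives analytic functions $\rho,\sigma$ with
$$F:=\psi_2'(s_2)=\frac{P-\tilde P}{\delta^2}+\frac{\rho(\xi)+\sigma(\eta)}\delta,\qquad V_2F=0.\tag{6}$$

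**Step 1: $P$ and $\tilde P$ are the same rational function.** Let $K_1,K_2$ be the fields of meromorphic germs in $\xi$ and in $\eta$. The ring $K_1\otimes_{\mathbb C}K_2$ embeds in the germs of two variables. In this ring, $\delta^3V_2F=0$ shows that
$$(P-\tilde P)(P/\xi-\tilde P/\eta)\in(\delta).$$
So $(P-\tilde P)^2=0$ in the quotient by $(\delta)$. That quotient is $K_1\otimes_{\mathbb C(x)}K_2$, with $x$ identified with $\xi$ and $\eta$. A tensor product of fields in characteristic zero is reduced. Hence $P\otimes1=1\otimes\tilde P$, which forces $P=\tilde P\in\mathbb C(x)$.

**Step 2: $P$ is a polynomial of degree at most 3.** Put $A(x)=P(x)/x$. By (6), for each fixed $\eta$ the function
$$A(\xi)\rho'(\xi)-\frac{A(\xi)-A(\eta)}{\xi-\eta}\,\rho(\xi)$$
is rational in $\xi$. If the divided difference does not depend on $\eta$, then $A$ is affine and we are done. Otherwise, comparing two values of $\eta$ shows that $\rho$ is rational, so $F\in K_2(\xi)$.

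Suppose that $P$ has a pole at $\xi_*\in\mathbb C$. Then $\partial_\eta(\delta F)$ has a pole there. Since $\partial_\eta$ does not raise the pole order at $\xi_*$, $F$ has one too. Now $A(\xi)\partial_\xi F$ has a pole of higher order than $A(\eta)\partial_\eta F$, contradicting $V_2F=0$.

Thus $P$ is a polynomial. Exchanging $s_1$ and $s_2$ replaces $P(x)$ by $-x^3P(1/x)$, which must also be a polynomial.

**Step 3: the image lies in a half-plane.** Let $Q(\theta)=\cos^3\theta\,P(\tan\theta)$, a nonzero real cubic form in $(\cos\theta,\sin\theta)$. Let $\theta$ and $\phi$ be the tangent angles of $a$ and $-b$. With respect to arclength,
$$\theta'=Q(\theta),\qquad\phi'=Q(\phi).$$
By analyticity, these equations hold along the whole curves.

Both curves are properly embedded, so they have infinite length in both directions. Each angle therefore traverses a full arc between consecutive zeros of $Q$ in $\mathbb{RP}^1$. The two arcs are disjoint because $\det(a',b')\ne0$.

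Hence $Q$ has three simple real zeros, or one simple and one double zero. In both cases the arcs lie on opposite sides of a common simple zero $\theta_0$. Orient the curves so that their angle intervals meet at $\theta_0$. For $w=(-\sin\theta_0,\cos\theta_0)$,
$$w\cdot s=\text{const}+\int_\phi^\theta\frac{\sin(x-\theta_0)}{Q(x)}\,dx.$$
The integrand is continuous and nonvanishing on the two arcs and at $\theta_0$. The integral thus has a fixed sign, which contradicts surjectivity. ∎

## C. Factorization of the Jacobian

We use two published results.

- **Units** (Rosenlicht, 1957). If $\mathcal A$ is a finitely generated domain over $\mathbb C$, the group $\mathcal A^\times/\mathbb C^\times$ is finitely generated.
- **Ax's theorem** (Ax, 1971). If holomorphic germs $u_1,\dots,u_k$ of one variable are $\mathbb Q$-linearly independent modulo constants, then $\mathbb C(u_1,e^{u_1},\dots,u_k,e^{u_k})$ has transcendence degree at least $k+1$ over $\mathbb C$.

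**Lemma C.1.** In every slice, $\Delta$ is a function of $t$ times a function of $z$.

**Proof:** For $n=2$ this follows from Lemma B.1. Let $n\ge3$, and suppose that $\Delta$ does not factorize.

Let $\Sigma^\circ$ be the dense open set where all $\nu_i\ne0$. Fix $t_0$ and $z_0\in\Sigma^\circ$. Let $U$ be a small coordinate ball about $z_0$ in the complexification of $\Sigma$. Since $n\geq3$, we have $dz_i\wedge dz_k\ne0$ on $U$ for $i\ne k$.

**Step 1: a differential ring.** Let $K=\mathbb C(a',a'')$, a field of germs at $t_0$. By (5) and its derivatives in $z$, each $f_i^{(l)}(a_i+z_i)$ lies in $K$ for fixed $z\in\Sigma^\circ$. Choose $n$ independent equations (3) with $z\in\Sigma^\circ$ and differentiate them twice in $t$. This shows that $a'''$ has entries in $K$.

For a suitable nonzero $\omega\in\mathbb C[a',a'']$, the ring $\mathcal A=\mathbb C[a',a'',1/\omega]$ is therefore closed under $d/dt$. We choose $\omega$ so that the following nonzero elements of $K$ are units of $\mathcal A$:

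- $\Delta(\cdot,z_0)$ and all $a_i'$;
- all $f_i'(a_i+z_{0i})$, which are nonzero because integrability makes $f_i$ nonconstant;
- those $(a_i'/a_k')'$ that are not identically zero.

**Step 2: a complex solution with vanishing Jacobian.** Suppose that $\Delta(\cdot,z)$ is a unit for every $z\in U$. Then $z\mapsto[\Delta(\cdot,z)]$ is a continuous map into a finite-dimensional projective space with countable image. It is constant, so $\Delta$ factorizes, contrary to assumption.

Hence some $\Delta(\cdot,z_*)$ vanishes at a point of the affine variety with coordinate ring $\mathcal A$. The derivation $d/dt$ is an algebraic vector field on that variety. Its integral curve through this point defines a homomorphism from $\mathcal A$ to the holomorphic functions on a disc, commuting with $d/dt$.

Let $\tilde a$ be a primitive of the image of $a'$. Put $\tilde s=\tilde a+z$ and $\tilde\Delta=\nu\cdot\tilde a'$. Define meromorphic functions $\tilde f_i$ by (5), with $\tilde a$ in place of $a$.

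After clearing powers of $\Delta$, both (4) and $df_i\wedge ds_i=0$ are identities in $\mathcal A\otimes\mathcal O(U)$. They therefore hold for the new objects. In particular, $\tilde f_i$ is locally a meromorphic function of $\tilde s_i$. By the choice of units, $\tilde f_i$ is nonconstant, $\tilde a_i'$ never vanishes, and $\tilde\Delta\not\equiv0$. By construction, $\tilde\Delta$ has a zero.

By (4), the zero set of $\tilde\Delta$ lies in the union of the polar sets of the $\tilde f_i$. After relabeling, it locally contains a hypersurface $Z=\{\tilde s_1=c\}$. Since $d\tilde s_1\wedge d\tilde s_i\neq0$ for $i\geq2$, we can work near a point of $Z$ where $\tilde f_2,\dots,\tilde f_n$ are holomorphic.

**Step 3: expansion at $Z$.** In this step only, we drop the tildes and reparametrize so that $a_1(t)=t$. This multiplies $\Delta$ by a function of $t$.

Since $\Delta=0$ on $Z$, the vector field $a'(c-z_1)$ is tangent to $U$. Integrating it gives local coordinates
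$$z=\zeta-a(\tau),\qquad\zeta\in\Sigma',$$
where $\Sigma'$ is a hypersurface of $\{\zeta_1=c\}$. Let $\mu(\zeta)$ be its normal, with $\mu_1=0$. Then $\nu\parallel\mu-(\mu\cdot a'(\tau))e_1$. In particular $\mu_2,\dots,\mu_n\ne0$, so $\zeta_2,\dots,\zeta_n$ are nonconstant on $\Sigma'$.

Put $g_\zeta(t)=\mu(\zeta)\cdot a'(t)$. Up to a factor independent of $t$, $\Delta$ equals $g_\zeta(t)-g_\zeta(\tau)$. Moving slightly, we may assume that $g_\zeta'\ne0$. The $t$-component of (4) reads
$$\frac{g'_\zeta(t)}{g_\zeta(t)-g_\zeta(\tau)}=\rho(t)+f_1(c+t-\tau)+\sum_{i\ge2}a_i'(t)\,f_i\big(\zeta_i+a_i(t)-a_i(\tau)\big),$$
where $\rho$ comes from the reparametrization. The left side equals $(t-\tau)^{-1}+g_\zeta''/(2g'_\zeta)+O(t-\tau)$.

Subtract the same equation at a fixed $\zeta^0$, let $\tau\to t$, and integrate in $t$. This gives
$$\frac{g'_\zeta}{g'_{\zeta^0}}=C(\zeta)\,e^{u_\zeta},\qquad u_\zeta(t)=2\sum_{i\ge2}\big[f_i(\zeta_i)-f_i(\zeta_i^0)\big]a_i(t).$$
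All $u_\zeta$ and $e^{u_\zeta}$ lie in the finitely generated field $\mathbb C(a,a'')$. By Ax's theorem, the $u_\zeta$ span a finite-dimensional $\mathbb Q$-space modulo constants. This space is countable, so continuity in $\zeta$ gives $u_\zeta'=0$.

Differentiating along $\Sigma'$ shows that $\big(a_i'(t)f_i'(\zeta_i)\big)_{i\ge2}$ is parallel to $\mu(\zeta)$ for all $t$. Choose $\zeta$ with every $f_i'(\zeta_i)\ne0$. It follows that $a_i'/a_k'$ is constant for $i,k\ge2$.

**Step 4: return to the real solution.** For $i,k\ge2$, the element $(a_i'/a_k')'$ of $\mathcal A$ maps to zero. It is thus not a unit, so it is zero by Step 1. The real curve $a$ therefore lies in a plane $\Pi=\mathrm{span}(e_1,d)$, where $d$ is real and $d_1=0$.

Each plane parallel to $\Pi$ meets $\Sigma$ transversally in a curve $b$, and $a+b$ is a diffeomorphism onto that plane. In the basis $(e_1,d)$, the restriction of $\psi$ is additive. By (2) and Lemma B.1, $a$ or $b$ is straight. In either case,
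$$\partial_t\partial_w\log\Delta=0,\qquad w=(\nu\cdot d)e_1-\nu_1d,$$
because $w$ is tangent to $b$.

This identity also passes to $\tilde\Delta$. If $\tilde\Delta$ vanishes to order $l\ge1$ on $Z$, the left side has leading term $-l\,\tilde a_1'w_1/(\tilde s_1-c)^2$. Hence $w_1=\nu\cdot d$ vanishes on $Z$, which projects onto an open subset of $U$. So $\nu\cdot d\equiv0$ and $\Delta=\nu_1a_1'$ factorizes, a contradiction. ∎

## D. Proof of Theorem 3.3

### D.1 The Source Laws

Work in a slice with $n\geq2$. By Lemma C.1, $\partial_t\partial_w\,\psi(a+z)=0$ for every tangent vector $w$. Equivalently,
$$\big(f_i'(s_i)\,a_i'(t)\big)_{i}\parallel\nu(z).\tag{7}$$
We claim that each $\kappa_i=f_i''/f_i'$ is constant.

If $n\ge3$, take the ratio of entries $i$ and $k$ in (7) and differentiate its logarithm in $t$. This shows that $\kappa_i(s_i)a_i'-\kappa_k(s_k)a_k'$ does not depend on $z$. Varying $z_i$ with $z_k$ fixed proves the claim.

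If $n=2$, one of the two curves is straight, with a direction $d$ such that $d_1d_2\ne0$. By (7), $f_1'(s_1)/f_2'(s_2)$ is constant along $d$. Hence $d_1\kappa_1(s_1)=d_2\kappa_2(s_2)$, and both sides are constant.

By integrability, $s_i$ is Gaussian if $\kappa_i=0$ and log-gamma otherwise. After an affine change of each such source, it is standard Gaussian with $\kappa_i=0$, or $s_i=\log G_i$ with $\kappa_i=1$. In both cases $f_i'(s)=e^{\kappa_is}$.

### D.2 One Output

By (7), there are constants $c_i\ne0$ and a function $\lambda(t)$, with $\lambda(1/2)=0$ and $\lambda'\ne0$, such that
$$e^{\kappa_ia_i}a_i'=c_i\lambda',\qquad\nu\parallel(c_ie^{\kappa_iz_i})_i.$$
For a Gaussian source, $a_i=c_i\lambda$, and we put $x_i=z_i$. For a log-gamma source, $a_i=\log(1+c_i\lambda)$, and we put $x_i=e^{z_i}$.

Then $\Sigma$ is open and closed in a connected hypersurface $\{\sum_ic_ix_i=c_0\}$, so the two coincide. Up to factors depending on $t$ alone or $z$ alone, $\Delta$ equals
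$$X_0+\sum_c\frac{c^2X_c}{1+c\lambda}.$$
Here $X_0$ is the sum of $c_i^2$ over the Gaussian sources, and $X_c$ is the sum of $x_i$ over the log-gamma sources with $c_i=c$.

The functions $1$ and $1/(1+c\lambda)$ are linearly independent. By Lemma C.1, the vector $(X_0,(X_c)_c)$ has constant direction on $\Sigma$. There are three cases.

- **Both types occur.** Then $X_0>0$ is constant while the $X_c$ vary freely, which is impossible.
- **All sources are Gaussian.** Then $S=\sum_ic_is_i$ equals $c_0+X_0\lambda$.
- **All sources are log-gamma.** Then $(X_c)_c$ fills a hyperplane section of an open orthant and also lies on a ray. So there is one value $c$, or there are two values $c,c'$ and $c_0=0$. With one value, $S=\log G_T$ equals $\log(1+c\lambda)$ plus a constant. With two, their index sets $I,J$ give $S=\log(G_I/G_J)=\log\frac{1+c\lambda}{1+c'\lambda}$ plus a constant.

In each possible case, $S$ is strictly monotone in $t$. Both $S$ (up to scale) and the direction of monotonicity are determined by $a$. Since $t$ is uniform on every slice, it is the same function of $S$ on all slices.

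### D.3 All Outputs

Group the sources into the Gaussian class, the log-gamma class and the remaining singletons. Each output is a function of one class. Since $Dv$ is invertible, each class has as many outputs as sources. Independent linear forms in standard Gaussians are orthogonal, so only the log-gamma class remains.

Its outputs are totals or ratios. By (7), $(a^{(j)})'$ is parallel to $\mathrm{diag}(1/G_i)\nabla y_j$, and it is orthogonal to $\nabla y_k$ for $k\ne j$. The gradients of distinct outputs are therefore orthogonal for the inner product with weights $1/G_i$. For this inner product,
$$\langle\nabla\log G_I,\nabla\log G_J\rangle=\frac{G_{I\cap J}}{G_IG_J}.$$
This has three consequences.

- **Two totals** have disjoint index sets.
- **A total $T$ and a ratio $(I,J)$** satisfy $G_{I\cap T}/G_I=G_{J\cap T}/G_J$. The two sides involve disjoint variables, so both are $0$ or both are $1$. Thus $I\cup J$ is inside $T$ or disjoint from it.
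- **Two ratios $(I,J)$ and $(I',J')$** have disjoint supports, or one lies within a single side of the other.

To prove the last statement, relabel so that some $i$ lies in $I\cap I'$. Letting $G_i\to\infty$ in the orthogonality relation gives $J\cap J'=\emptyset$. Likewise, $I\cap J'$ or $J\cap I'$ is empty; by symmetry, assume the latter. The relation becomes $G_{I\cap I'}/G_{I'}=G_{I\cap J'}/G_{J'}$, so $I'\cup J'\subset I$.

By induction on maximal supports, a set of $k\geq1$ sources carries at most $k-1$ such ratios, with equality only for a full binary tree on that set. Each ratio lies inside one total or inside the set not covered by totals. The number of outputs can thus equal the number of sources only if the totals cover the class and each carries a full binary tree. These are forest coordinates. ∎

## E. Proof of Theorem 3.4

### E.1 Part (a)

Let $v_N\in\mathcal V_B$ with $\mathcal E(v_N)\to0$. Every subsequence has a further subsequence converging in $C^{m-1}_{\rm loc}$ to a diffeomorphism $v$. The densities of $y$ converge locally uniformly, hence in $L^1$ by Scheffé's lemma.

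Fatou's lemma shows that $v$ is additive. Pinsker's inequality shows that its outputs are independent. By Theorem 3.3, $v$ separates the sources, which proves (a).

### E.2 Part (b)

**Step 1: a second-order obstruction.** Let $[\cdot]$ denote the class of a function of $s_i$ modulo $\mathrm{span}(1,f_i)$. Then $[f_i^2]\ne0$, and $[f_i']=0$ exactly for Gaussian and log-gamma sources. For $i\neq j$, we claim that
$$\Theta_{ij}=[f_i']\otimes[f_j^2]+[f_i^2]\otimes[f_j']-2[f_i']\otimes[f_j']\ne0.$$
By hypothesis, $[f_i']$ and $[f_j']$ do not both vanish. If one does, the claim is immediate.

Otherwise, $\Theta_{ij}=0$ would give $[f_k^2]=r_k[f_k']$ for $k=i,j$, with $r_i+r_j=2$. One of the two functions would then solve $rf'=f^2+c_1f+c_0$ on $\mathbb R$ with $r>0$. A nonconstant global solution stays between two real roots, so it is decreasing. The corresponding $\psi_k$ would be concave, contradicting integrability.

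**Step 2: normalization.** If (b) fails, there is a sequence with $\mathcal E(v_N)=o(\mathrm{mix}_R(v_N)^4)$. By the proof of (a), after permuting outputs we may assume that it converges to a component-wise diffeomorphism.

Reparametrize output $i$ by $t\mapsto v_{N,i}(te_i)$. For large $N$, these maps and their inverses have uniform $C^m$ bounds on any fixed compact interval. Take a cube $\Omega$ that contains the images of $[-R,R]^D$ and is large enough for all $\Theta_{ij}$ to remain nonzero on it.

On $\Omega$, write the reparametrized map as $y+X(y)$, suppressing $N$. The component $X_i$ vanishes on the line through $y^0=v_N(0)$ parallel to $e_i$. Put $\epsilon=\|X\|_{C^1(\Omega)}$. Then $\epsilon\to0$ and $\mathrm{mix}_R=O(\epsilon)$, so $\mathcal E^{1/2}=o(\epsilon^2)$.

Let $\mathcal P$ be the orthogonal projection of $L^2(\Omega)$ onto the complement of the additive functions. Cosine series bound $\|\mathcal PX\|_2$ by the $L^2$ norms of the cross-derivatives. The density $p$ of $y$ and its marginals are uniformly bounded below on $\Omega$, and squared Hellinger distance is at most Kullback–Leibler divergence. Therefore
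$$\|\mathcal PX\|_2+\|\mathcal P\log p\|_2=o(\epsilon^2).\tag{8}$$
Taylor's formula gives
$$\log p=-\psi+\operatorname{div}X-\sum_if_iX_i-\tfrac12\sum_if_i'X_i^2-\tfrac12\operatorname{tr}\big((DX)^2\big)+O(\epsilon^3).\tag{9}$$

**Step 3: first order.** On bounded subsets of $C^m(\Omega)$, the Gagliardo–Nirenberg inequality gives $\|F\|_{C^1}=O(\|F\|_2^{3/4})$, because $(m-1)/(m+D/2)\ge3/4$. Thus $\|\mathcal PX\|_{C^1}=O(\epsilon^{3/2})$.

Write $X_i=\mathcal PX_i+\text{const}+\sum_jb_{ij}(y_j)$, with each $b_{ij}$ of mean zero. Let $\bar f_i\neq0$ be $f_i$ minus its mean. The component of (9) in the variables $(y_i,y_j)$ gives
$$\|\bar f_i\otimes b_{ij}+b_{ji}\otimes\bar f_j\|_2=O(\epsilon^{3/2})\qquad(i\neq j).$$
Hence $b_{ij}=c_{ij}\bar f_j+O(\epsilon^{3/2})$ in $L^2$ for $i\neq j$, where $(c_{ij})$ is antisymmetric and of size $O(\epsilon)$. Interpolating again and using the normalization, we get
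$$X_i=\sum_jc_{ij}\big(f_j(y_j)-f_j(y_j^0)\big)+o(\epsilon)\quad\text{in }C^1(\Omega).\tag{10}$$

**Step 4: second order.** Fix $i\ne j$. By Step 1, there are smooth functions $\phi_i\perp1,f_i$ and $\phi_j\perp1,f_j$, compactly supported in the interiors of the sides of $\Omega$, with $\langle\phi_i\otimes\phi_j,\Theta_{ij}\rangle\ne0$. Multiply $\phi_i\phi_j$ by bump functions of unit mass in the other variables, and test (9) against the product.

The left side contributes $o(\epsilon^2)$ by (8). The term $\psi$ and the terms linear in $X-\mathcal PX$ contribute zero. The terms linear in $\mathcal PX$ contribute $o(\epsilon^2)$ after an integration by parts. By (10), the quadratic terms contribute
$$-\tfrac12c_{ij}^2\,\langle\phi_i\otimes\phi_j,\Theta_{ij}\rangle+o(\epsilon^2).$$
Thus every $c_{ij}$ is $o(\epsilon)$. Then (10) gives $\epsilon=o(\epsilon)$, a contradiction.

### E.3 Part (c)

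Let $v_\epsilon$ be the time-$\epsilon$ flow of
$$W(s)=\big(f_2(s_2),\,-f_1(s_1),\,0,\dots,0\big).$$
This flow preserves volume and $\psi$, so $y$ has the law of $s$ and $\mathrm{TC}(y)=0$.

By Grönwall's inequality, $Dv_\epsilon-I$ and $D^2v_\epsilon,\dots,D^mv_\epsilon$ are uniformly $O(\epsilon)$. Hence $v_\epsilon\in\mathcal V_B$ for small $\epsilon$. Since $W$ is additive, for $j\ne k$ we have
$$\frac{d}{d\epsilon}\,\partial_j\partial_kv_\epsilon=D^2W(v_\epsilon)[\partial_jv_\epsilon,\partial_kv_\epsilon]+DW(v_\epsilon)\,\partial_j\partial_kv_\epsilon=O(\epsilon).$$
Therefore $\gamma_{jk}=O(\epsilon^2)$ uniformly, and $\mathcal E(v_\epsilon)=O(\epsilon^4)$.

On the other hand, $\partial_1(v_\epsilon)_2=-\epsilon f_1'+O(\epsilon^2)$ on $[-R,R]^D$. So $\mathrm{mix}_R(v_\epsilon)\ge c\,\epsilon$ for some $c>0$ and all small $\epsilon$, and no exponent larger than $1/4$ is possible. ∎
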